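# Adaptive agents can learn to believe in chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chaotic consistent expectations equilibrium, agents believe that prices follow a linear stochastic process, prices are in fact deterministic and chaotic, and no autocorrelation reveals the mistake. Hommes and Sorger introduced these equilibria in 1998, built examples from tent maps, and observed numerically that learning approaches them. We prove that learning can converge to such equilibria. For every nondegenerate belief, we construct a market in which unmodified sample autocorrelation learning does so from a set of initial prices of positive measure. With a long and accurate initial sample, the set has almost full measure. We also show that an open set of smooth markets, including quadratic ones, has a two-parameter continuum of exact chaotic equilibria. Each of these, and each tent map equilibrium, is learned from an uncountable scrambled set of initial prices. Our main tool is a tracking construction that originates in the study of adaptive learning rates in congestion games.

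## 1. Introduction

A basic question in economic dynamics is whether agents who learn from data eventually discover their mistakes. Grandmont [9] suggested that they need not. Agents might believe in a simple linear world with random shocks, while their own forecasts generate deterministic chaos that passes their statistical tests. He left open whether a theory of learning could produce such *self-fulfilling mistakes*.

Hommes and Sorger [11] made the idea precise (see also [18]). In a *consistent expectations equilibrium* (CEE), agents forecast with a first-order autoregression, and prices have the mean and **all** the autocorrelations of that autoregression. Hommes and Sorger obtained chaotic CEE from asymmetric tent maps, whose autocorrelations are exactly geometric [16]. In their simulations, agents who re-estimate the model in every period appear to settle on constant parameters while prices remain chaotic. This behavior became known as *learning to believe in chaos*, and related numerical evidence was found in other models [10, 17].

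To our knowledge, two gaps have remained. First, there is no proof that learning ever converges to a chaotic CEE. Second, the known equilibria come from specially tuned maps, as one might expect when two parameters must satisfy infinitely many equations. The standard convergence theory [8, 15, 20] relies on exogenous shocks and stable state dynamics. Later work on consistent expectations adds such shocks and concentrates on matching the first autocorrelation [4, 12]. We therefore ask:

> *In a market without any noise, can statistical learning converge to a chaotic equilibrium that is consistent at every lag? Do such equilibria exist robustly, for smooth markets?*

**Our approach.** We keep the model and the learning rule of [11], and we add neither noise nor a projection of the estimates. We regard every later price and estimate as a function of the initial price, and we follow whole intervals of initial prices through time.

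**Our main results.** Both questions have positive answers.

- Every market with two sufficiently steep steady states has exact chaotic CEE for an open set of beliefs (Theorem 1).
- For every mean $\alpha$ and every $0<|\beta|<1$, there is a market in which learning converges to a chaotic CEE with beliefs $(\alpha,\beta)$ from a set of initial prices of positive measure. After an accurate initial sample of length $m$, the exceptional set has measure $O(m^{-1/8})$ (Theorem 2).
- The equilibria of Theorem 1, and the tent map equilibria of [11], are limits of learning from uncountable scrambled sets (Theorem 3 and Corollary 1).

**Our techniques.** We start from the tracking lemma of Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras [19]. They study multiplicative weights with a learning rate driven by a running average of the orbit. Because that parameter converges, the covering relations between turbulent intervals of the limit map survive, and nested intervals of initial conditions realize any itinerary.

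In their system, an algebraic identity forces the parameter to converge. Here convergence is the very thing to be proved. We show that the itinerary can be used to steer the running averages, so that they create the convergence on which the tracking depends (Section 5).

To reach sets of positive measure, we follow all the intervals at once and attach weights to them (Section 4). This adapts the standard pairs of averaging theory [6, 7] and the Lasota–Yorke inequality [13]. Both arguments rest on the equilibria for fixed beliefs that we construct in Section 3.

## 2. Problem setup and preliminaries

### 2.1. Consistent expectations

A *market* is a continuous map $F:\mathbb R\to\mathbb R$ from the forecast price to the realized price. In a cobweb model, $F$ is inverse demand composed with supply. Agents with belief $\theta=(a,b)$ forecast $a+b(p_t-a)$, so prices follow the map
$$T_\theta(p)=F(a+b(p-a)).$$

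**Definition 1.** Let $\theta^*=(\alpha,\beta)$ with $0<|\beta|<1$, and write $f=T_{\theta^*}$. Let $\nu$ be a compactly supported ergodic $f$-invariant probability measure of positive entropy, with variance $v$. The pair $(\theta^*,\nu)$ is a *chaotic CEE* if
$$\int x\,d\nu=\alpha,\qquad \int (x-\alpha)(f^j(x)-\alpha)\,d\nu=\beta^jv\quad\text{for all } j\ge1 .$$

By the ergodic theorem, $\nu$-almost every orbit is then a CEE in the sense of [11].

Up to a change of units, the examples of [11] are the *tent markets*. In these, $\alpha=0$ and $F(y)=f(y/\beta)$, where $f$ is affine on $[-1,\beta]$ and on $[\beta,1]$, with $f(\pm1)=-1$ and $f(\beta)=1$. The measure $\nu$ is uniform on $[-1,1]$. We allow any continuous extension of $f$ outside $[-1,1]$.

### 2.2. Sample autocorrelation learning

Learning starts from a *record* $p_0,\dots,p_{m-1}$ and an *initial price* $p_m=x$. The case $m=0$ is learning from scratch. For $t\ge m$, we set $p_{t+1}=T_{\theta_t}(p_t)$, where $\theta_t=(a_t,b_t)$ and
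$$a_t=\frac1{t+1}\sum_{u\le t}p_u,\qquad b_t=\frac{\sum_{u<t}(p_u-a_t)(p_{u+1}-a_t)}{\sum_{u\le t}(p_u-a_t)^2}.\tag{1}$$
We put $b_t=0$ if the denominator vanishes.

Define the sample moments $M_t=\frac1t\sum_{u<t}(p_u,\;p_u^2,\;p_up_{u+1})$. Expanding (1) gives
$$\theta_t=\Theta(M_t)+\frac1tE\Big(M_t,p_0,p_t,\frac1t\Big),\qquad \Theta(y_1,y_2,y_3)=\Big(y_1,\ \frac{y_3-y_1^2}{y_2-y_1^2}\Big).\tag{2}$$
On compact sets where $y_2>y_1^2$, and for large $t$, the function $E$ is smooth with bounded derivatives.

Our results for long records use only (2), in a region where $b$ is close to $\beta$. They therefore also hold for least squares learning.

The moments of an equilibrium are $M^*=(\alpha,\ \alpha^2+v,\ \alpha^2+\beta v)$. A record is *$r$-accurate* if $|M_{m-1}-M^*|\le r$, where moments are measured in the maximum norm.

**Definition 2.** A learning path *converges to* $(\theta^*,\nu)$ if it is bounded, $\theta_t\to\theta^*$, and the empirical distribution of its prices tends weakly to $\nu$.

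**Lemma 1.** *If a path converges to a chaotic CEE, its sample autocorrelation at every lag $j$ tends to $\beta^j$. The sample mean of its forecast errors tends to zero, as does their sample covariance with every lagged price.*

*Proof.* Uniform continuity gives $p_{t+j}-f^j(p_t)\to0$. Each sample moment therefore tends to the corresponding integral against $\nu$, and Definition 1 applies. ∎

The model commutes with translations of the price, so we take $\alpha=0$ in Sections 3.2, 4 and 5. Then
$$T_\theta=f\circ A_\theta,\qquad A_\theta(p)=\frac{a+b(p-a)}{\beta},\qquad A_{\theta^*}=\mathrm{id}.$$
The letter $C$ denotes constants that do not depend on time or on $m$.

### 2.3. Turbulent pairs & Li–Yorke chaos

A set of initial prices is *scrambled* [14] if any two of its paths satisfy $\liminf|p_t-\tilde p_t|=0<\limsup|p_t-\tilde p_t|$.

An *expanding turbulent pair* for $f$ consists of disjoint open subintervals $O_-,O_+$ of a bounded open interval $O$. We require that $f(O_\pm)=O$, and that $f$ is $C^1$ on the closure of each, with $|f'|\ge\lambda>1$.

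For a word $w\in\{\pm\}^n$, the points with itinerary $w$ form an interval $O_w$ of length at most $\lambda^{-n}|O|$, which $f^n$ maps onto $O$. Intersecting closures defines a coding map $\pi:\{\pm\}^{\mathbb N}\to\overline O$ that carries the shift to $f$.

**Definition 3.** A chaotic CEE is *carried by* the pair if:

1. $\nu=\pi_*\mathbf P$ for an ergodic shift-invariant measure $\mathbf P$ that gives positive mass to every word;
2. neither of the fixed points $\pi(++\cdots)$ and $\pi(--\cdots)$ equals $\alpha$.

The tent equilibria qualify. Their measure $\mathbf P$ is Bernoulli with weights $(1\pm\beta)/2$, and their fixed points are $-1$ and $(1+\beta)/(3-\beta)$.

## 3. Equilibria under fixed beliefs

The proofs for this section are in Appendix A.

### 3.1. A continuum of equilibria in smooth markets

Let $L\ge2$. Call $F$ *$L$-steep* if there are compact intervals $Y_\pm\subset(\pm1-\frac1L,\pm1+\frac1L)$ on which $F$ is $C^1$ with $|F'|>L$, and whose images each contain $[-L,L]$ in their interior. Thus $F$ has two steep steady states, placed near $\pm1$ by a choice of units. The condition is open in the $C^1$ topology. It holds for $F(y)=c(1-y^2)$ when $c\ge2L^2$.

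**Theorem 1.** *Let $\mathcal C$ be a compact subset of*
$$\{(\alpha,\beta):\ \beta\neq0,\ \ |\beta|+|1-\beta|\,|\alpha|<1\}.$$
*If $L$ is large enough, then every $L$-steep market has, for every $\theta^*\in\mathcal C$, a chaotic CEE $(\theta^*,\nu)$ carried by an expanding turbulent pair.*

The itinerary imitates a two-state sunspot process [1], which satisfies the consistency equations approximately. Giving that process a weak dependence on its whole past supplies one unknown for each equation.

### 3.2. An equilibrium that barely responds to beliefs

Fix $0<|\beta|<1$. Choose an even, continuous, piecewise linear probability density $\mu$ with rational breakpoints. We require that it is positive exactly when $0<|z|<1$, and that $\int|z|\mu>|\beta|$. Put
$$\kappa=\frac{\beta}{\int|z|\mu},\qquad \mu_\pm(z)=(1\pm\kappa z)\mu(z).$$
Let $Q_\pm:[-1,1]\to[0,1]$ be the distribution functions of $\mu_\pm$. They are homeomorphisms.

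Call a positive integer $N$ *admissible* if all breakpoints of $\mu$ lie in $\frac2N\mathbb Z$. With $\Lambda(u)=\operatorname{dist}(u,2\mathbb Z)$, define
$$f(x)=Q_\pm^{-1}(\Lambda(Nx))\quad\text{for }\pm x\ge0,\qquad F(y)=f(y/\beta).\tag{3}$$
The map $f$ is continuous, and it sends each *cell* $[j/N,(j+1)/N]$ homeomorphically onto $[-1,1]$.

We write $\operatorname{var}\rho$ for total variation on $\mathbb R$, and $A_*\rho$ for the density of the image of $\rho\,dz$ under a map $A$. Let $\mathcal L_\theta=(T_\theta)_*$.

**Lemma 2.** *Let $\rho$ be supported in an interval $I\subset[-1,1]$. If $A,\hat A:I\to\mathbb R$ have 1-Lipschitz derivatives with values in $[\frac12,2]$, then*
$$\|\hat A_*\rho-A_*\rho\|_1\le C\|\hat A-A\|_{C^1}\operatorname{var}\rho .$$

Fix $\varepsilon_0>0$ such that $A_\theta'\in[\frac23,\frac32]$ whenever $|\theta-\theta^*|\le\varepsilon_0$.

**Lemma 3.** *Let $\lambda_0=(1+|\beta|)/2$. For large admissible $N$ and $\varepsilon=|\theta-\theta^*|\le\varepsilon_0$, the following hold with constants independent of $N$.*

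1. *There is a probability density $h_\theta$ with $\|\mathcal L_\theta^k\rho-h_\theta\int\rho\|_1\le C\lambda_0^k\operatorname{var}\rho$ for all $\rho$ supported in $[-1,1]$.*
2. *We have $h_{\theta^*}=\mu$, and $(\theta^*,\mu)$ is a chaotic CEE.*
3. *For polynomials $\varphi,\psi$, the stationary mean $\bar g(\theta)=\int\psi\,\mathcal L_\theta(\varphi h_\theta)$ of $\varphi(p_t)\psi(p_{t+1})$ satisfies*
$$|\bar g(\theta)-\bar g(\theta^*)|\le C_{\varphi,\psi}\,(\varepsilon+1/N)\,\varepsilon.$$

Part 3 relies on the zeros of $\mu$, which give $f$ vertical tangents. That cusps improve the response of invariant densities was observed by Bahsoun and Galatolo [2].

## 4. Averaging properties of the adaptive dynamics

We now run the learning rule in the market (3), with all prices in $[-1,1]$. Write $d_t=|M_t-M^*|$. By (2), there is a constant $C_1$ with $|\theta_t-\theta^*|\le C_1(d_t+1/t)$ for small $d_t$ and large $t$.

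Let $C_0$ be the largest constant $C_{\varphi,\psi}$ among the pairs $(z,1)$, $(z^2,1)$ and $(z,z)$. Fix a small $r>0$ such that, for all large $N$,
$$3C_1r\le\varepsilon_0,\qquad C_0C_1(3C_1r+1/N)\le\tfrac12 .\tag{4}$$

As a device for the proof, we first study the truncated rule
$$\hat\theta_t=\theta^*+\chi(M_t)(\theta_t-\theta^*).$$
Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ within distance $r$ of $M^*$ and to $0$ beyond distance $2r$. The truncated rule agrees with the true one as long as $d_t\le r$.

For $t\ge m_0$, with $m_0$ large, (2) gives three properties:

- $|\hat\theta_t-\theta^*|\le\min\{3C_1r,\ C_1(d_t+1/t)\}$;
- every first and second partial derivative of $\hat\theta_t$ in $p_0,\dots,p_t$ is $O(1/t)$;
- $\hat\theta_{t+1}-\hat\theta_t=O(1/t)$.

Lemmas 4–6 concern the truncated rule at times $t\ge m_0$.

### 4.1. An invariant class of curves of histories

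A *strand at time $t$* is a $C^1$ curve $\gamma(z)=(p_0(z),\dots,p_t(z))$, defined on a subinterval of $[-1,1]$, such that
$$p_t(z)=z,\qquad \sup|p_i'|\le2^{i-t},\qquad \operatorname{Lip}(p_i')\le2^{i-t}.$$
A fixed record followed by a free initial price is a strand.

A *weight* is a function $\rho$ of bounded variation, possibly signed, that vanishes off the domain of $\gamma$. The pair $(\gamma,\rho)$ represents the measure $\gamma_*(\rho\,dz)$ on histories.

**Lemma 4.** *For large $N$, the image of a weighted strand $(\gamma,\rho)$ after any number of steps is a finite sum of weighted strands, called its descendants. The variations of their weights sum to at most $C\operatorname{var}\rho$.*

*Proof.* On $\gamma$, the next price is $f(\hat A(z))$, where $\hat A(z)=A_{\hat\theta_t(\gamma(z))}(z)$. The derivative bounds give $\hat A'\in[\frac12,2]$ and $\operatorname{Lip}(\hat A')\le1$ for large $m_0$.

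Cut the domain at the points where $\hat A$ passes from one cell to the next. On each piece, the inverse of $f\circ\hat A$ is
$$\tau=\hat A^{-1}\circ x_\Delta\circ Q_\pm ,$$
where $x_\Delta$ maps $[0,1]$ affinely onto the cell $\Delta$. Thus $\sup|\tau'|$ and $\operatorname{Lip}(\tau')$ are at most $C/N\le\frac14$. By the chain rule, $z\mapsto(\gamma(\tau(z)),z)$ is a strand at time $t+1$.

Its weight is $N^{-1}\mu_\pm\cdot(\hat\rho\circ x_\Delta\circ Q_\pm)$, where $\hat\rho=\hat A_*\rho$. The variation of this weight is at most
$$\frac CN\Big(\operatorname{var}_\Delta\hat\rho+\sup_\Delta|\hat\rho|\Big)\le\frac{2C}N\operatorname{var}_\Delta\hat\rho+C\int_\Delta|\hat\rho| .$$
We have $\operatorname{var}\hat\rho\le C\operatorname{var}\rho$, and the sum of the $L^1$ norms of the weights is conserved. Hence the summed variation $V_k$ after $k$ steps satisfies $V_{k+1}\le\frac12V_k+C\|\rho\|_1$ for large $N$. The claim follows, since $\|\rho\|_1\le\operatorname{var}\rho$. ∎

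### 4.2. Comparison with fixed beliefs and Cesàro means

**Lemma 5.** *Let $(\gamma,\rho)$ be a weighted strand at time $t$, and let $\theta$ be any value of $\hat\theta_t$ on it. For $k\ge1$ and polynomials $\varphi,\psi$,*
$$\Big|\int\big(\varphi(p_{t+k})\psi(p_{t+k+1})-\bar g(\theta)\big)\rho\,dz\Big|\le C\Big(\frac{k^2}t+\lambda_0^k\Big)\operatorname{var}\rho .$$

*Proof.* Let $\rho_i$ be the sum of the weights of the descendants at time $t+i$. On each descendant with $i\le k$, we have $\|\hat A-A_\theta\|_{C^1}\le Ck/t$. The operator $f_*$ does not increase $L^1$ norms, so Lemmas 2 and 4 give
$$\|\rho_{i+1}-\mathcal L_\theta\rho_i\|_1\le C(k/t)\operatorname{var}\rho .$$
Summing over $i$ and using Lemma 3(1),
$$\Big\|\rho_k-h_\theta\int\rho\Big\|_1\le C(k^2/t+\lambda_0^k)\operatorname{var}\rho .$$
Now multiply the weights at time $t+k$ by $\varphi$ and make one more comparison. This gives
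$$\int\varphi(p_{t+k})\psi(p_{t+k+1})\rho\,dz=\int\psi\,\mathcal L_\theta(\varphi\rho_k)+O(k/t)\operatorname{var}\rho ,$$
and the lemma follows. ∎

**Lemma 6.** *Start from a strand at time $m\ge m_0$, with parameter $x$, and fix polynomials $\varphi,\psi$. The inequality*
$$\Big|\sum_{u=m}^{t-1}\big(\varphi(p_u)\psi(p_{u+1})-\bar g(\theta^*)\big)\Big|\le C_{\varphi,\psi}C_1\Big(3C_1r+\frac1N\Big)\sum_{u=m}^{t-1}d_u+Ct^{15/16}\tag{5}$$
*holds for all $t\ge m$, outside a set of $x$ of measure at most $Cm^{-1/8}$. For almost every $x$, it holds for all large $t$.*

*Proof.* Give the initial strand the weight $1$ on its domain. Let $\bar\theta_t(x)$ be the value of $\hat\theta_t$ at the midpoint of the descendant that contains the history of $x$. With $k_u=\lceil u^{1/4}\rceil$, set
$$\xi_u=\varphi(p_u)\psi(p_{u+1})-\bar g(\bar\theta_{u-k_u}).$$
For the $O(m^{1/4})$ indices with $u-k_u<m$, set $\xi_u=0$ instead.

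Let $m\le s<u-k_u$. On each descendant at time $u-k_u$, the function $\xi_s$ is bounded and uniformly Lipschitz, because its second term is constant there. Multiplying a weight by $\xi_s$ therefore multiplies its variation by at most a constant. Apply Lemma 5 to these new weights and sum using Lemma 4:
$$\Big|\int\xi_s\xi_u\,dx\Big|\le Cu^{-1/2}.$$
Only $O(t^{5/4})$ pairs $s\le u<t$ are not covered by this bound. So $Z_t=\sum_{m\le u<t}\xi_u$ satisfies $\int Z_t^2\,dx\le Ct^{3/2}$.

By Chebyshev's inequality, $|Z_t|>t^{15/16}$ on a set of measure at most $Ct^{-3/8}$. Summed over the fourth powers $t\ge m$, these measures total $O(m^{-1/8})$. Between consecutive fourth powers, $Z_t$ changes by $O(t^{3/4})$. Hence $|Z_t|\le Ct^{15/16}$ in both senses claimed, the second by the Borel–Cantelli lemma.

Finally, $|\bar\theta_{u-k_u}-\theta^*|$ is at most $3C_1r$, and also at most $C_1d_u+O(u^{-3/4})$. Lemma 3(3) now yields (5). ∎

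### 4.3. Convergence from sets of positive measure

**Theorem 2.** *Let $0<|\beta|<1$, and let $N$ be admissible and large. In the market (3), the unmodified rule (1) has the following properties.*

1. *From every $(r/4)$-accurate record in $[-1,1]$ of sufficiently large length $m$, learning converges to the chaotic CEE $(\theta^*,\mu)$ for all initial prices in $[-1,1]$ outside a set of measure $Cm^{-1/8}$.*
2. *From scratch, learning converges to $(\theta^*,\mu)$ for a set of initial prices of positive measure.*

*Proof.* **Part 1.** More generally, start from any strand at a large time $m$ on which $d_m\le r/2$. Apply Lemma 6 to the three components of $M_t$. Outside a set of measure $Cm^{-1/8}$, inequalities (4) and (5) give
$$t\,d_t\le m\,d_m+\frac12\sum_{u=m}^{t-1}d_u+Ct^{15/16}\qquad(t\ge m).$$
By induction, $d_t\le r/2+Cm^{-1/16}\le r$ for all $t\ge m$. The truncation is therefore never active, and the path follows rule (1).

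The same inequality gives $\limsup d_t\le\frac12\limsup d_t$. Hence $d_t\to0$ and $\theta_t\to\theta^*$.

Now apply the last assertion of Lemma 6 with $\varphi=z^j$ and $\psi=1$, for every $j$. After we discard a null set, all moments of the empirical distribution converge to those of $\mu$. This proves convergence to $(\theta^*,\mu)$.

**Part 2.** We reach such a strand by tracking a target sequence. Let $(q_t)$ be a typical path of the stationary Markov chain whose transition density from $q$ is $\mu_{\operatorname{sign}q}$. Its stationary density is $\mu$, and it is ergodic because $\mu_\pm\ge(1-|\kappa|)\mu$. Its sample moments tend to $(0,v,\beta v)=M^*$. The sequence does not depend on $N$.

Let $H_t=a_t+b_t(p_t-a_t)$ be the forecast, viewed as a rational function of $p_0,\dots,p_t$. We have $H_0=p_0$, and $H_t(0,\dots,0,z)=tz/(t+1)^2$ for $t\ge1$. So $\partial H_t/\partial p_t$ is not identically zero. For a typical target path, it is therefore defined and nonzero at every $(q_0,\dots,q_t)$. By (2), it tends to $\beta$ along that path.

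It follows that there are $\delta,c,C>0$, independent of $N$, such that all histories with $\max_i|p_i-q_i|\le\delta$ have three properties:

- $|\partial H_t/\partial p_t|\ge c$;
- all first and second partial derivatives of $H_t$ are bounded by $C$;
- $d_t\le r/2$ when $t$ is large.

Choose $\eta\le\frac12$ with $C\sum_{j\ge1}\eta^j\le c/2$, and put $I_t=[q_t-\delta,q_t+\delta]\cap[-1,1]$. We construct strands of true histories on $I_t$ that lie within $\delta$ of the target and satisfy the strand bounds with $\eta^{t-i}$ in place of $2^{i-t}$.

At $t=0$, take $p_0(z)=z$. Given the strand at time $t$, the function $\hat A=H_t/\beta$ along it has $|\hat A'|\ge c/2$, and $\hat A'$ is uniformly Lipschitz. For large $N$, the image of $\hat A$ therefore contains a whole cell. The corresponding inverse branch $\tau$ is defined on $[-1,1]$, and both $\sup|\tau'|$ and $\operatorname{Lip}(\tau')$ are at most $\eta/2$. Restricting $\tau$ to $I_{t+1}$ gives the next strand.

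For large $m$, the proof of Part 1 gives convergence on a subset of $I_m$ of measure at least $\delta-Cm^{-1/8}>0$. The map $z\mapsto p_0(z)$ is $C^1$ and strictly monotone, with finitely many critical points. It sends this subset to a set of positive measure. ∎

## 5. Turbulent sets and learning in smooth markets

In this section, $(\theta^*,\nu)$ is any chaotic CEE carried by an expanding turbulent pair, with $\alpha=0$. We measure the inconsistency of the sample by the Euclidean norm of
$$S_t=\sum_{u<t}\big(p_u,\ p_up_{u+1}-\beta p_u^2\big).$$
Under the fixed belief $\theta^*$, the summand is $G(x)=(x,\ xf(x)-\beta x^2)$. Consistency gives $\int G\,d\nu=0$.

Among the eight intervals $O_w$ with $|w|=3$, take the second and fourth from the left, and call their words $w^0$ and $w^1$. The closures of these two intervals are disjoint and lie in $O$. Let $K$ be their convex hull, and let $K'\subset O$ be a compact interval with $K$ in its interior.

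For a word $w$ that begins with $w^0$ or $w^1$, let $J_w\subset O_w\subset K$ be the interval that $f^{|w|}$ maps onto $K'$.

We first show that the itinerary can push $S_t$ in any direction. The argument is a standard one from ergodic optimization [3].

**Lemma 7 (Steering).** *There are finitely many words of a common length $n_0$, all beginning with $w^0$, with the following property. For every unit vector $\ell$, one of these words $w$ satisfies*
$$\ell\cdot\sum_{i<n_0}G(f^i(x))\le-2\qquad\text{for all }x\in O_w .$$

*Proof.* By expansion, the sum of $G$ over $|w|$ steps varies on $\overline{O_w}$ by at most a constant $C_*$, independent of $w$.

Fix $\ell$, and suppose that $\ell\cdot G$ has nonnegative mean along every periodic itinerary. Its sum along any finite word is then at least $-C_*$.

The two fixed points are distinct, since a common endpoint of $O_-$ and $O_+$ lies in $O$ and maps to $\partial O$. They are also nonzero, so their vectors $G=(x,(1-\beta)x^2)$ are linearly independent. Hence $\ell\cdot G>0$ at one of them, and some long constant word has sum at least $C_*+1$.

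Disjoint copies of that word occur with positive frequency in a $\mathbf P$-typical sequence. Each copy, together with the gap that follows it, contributes at least $1$. This gives $\int\ell\cdot G\,d\nu>0$, a contradiction.

So every $\ell$ has a periodic itinerary of negative mean. By compactness of the circle, finitely many such itineraries suffice, with means bounded away from zero. Prefix each with $w^0$ and truncate at a large common length. ∎

Next we control the estimates. Given $\delta_0,r_1>0$, call a path *regular up to time $t$* if:

- it starts from an $r_1$-accurate record in $\overline O$, with $p_m\in O$;
- $|\theta_u-\theta^*|\le\delta_0$ and $A_{\theta_u}(p_u)\in O_-\cup O_+$ for $m\le u<t$;
- $|S_u|\le r_1u$ for $m\le u\le t$.

**Lemma 8.** *For small $\delta_0,r_1$ and large $m$, every path that is regular up to time $t$ satisfies*
$$|\theta_t-\theta^*|\le C(|S_t|+1)/t.\tag{6}$$
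*If two such paths have the same record and use the same branch $O_\pm$ at every step, then $|S_t-\tilde S_t|\le C$.*

*Proof.* Neither fixed point is $0$, so $x^2+f(x)^2$ is bounded below by a positive constant on $\overline{O_-}\cup\overline{O_+}$. For small $\delta_0$, the same holds for $p_u^2+p_{u+1}^2$. The second sample moment therefore stays above some $v_0>0$. For small $r_1$, the moments $M_u$ then lie in a fixed compact convex set on which the variance is positive, and (2) gives (6).

For two paths, put $D_u=|p_u-\tilde p_u|$. Equation (2) gives $|\theta_u-\tilde\theta_u|\le\frac Cu\sum_{i\le u}D_i$. Since the paths use the same branch,
$$D_{u+1}\ge\lambda\Big(\Big|\frac{b_u}\beta\Big|D_u-\frac Cu\sum_{i\le u}D_i\Big).$$
Fix $\lambda'\in(1,\lambda)$, and recall that $D_i=0$ for $i<m$. For small $\delta_0$ and large $m$, induction gives $D_{u+1}\ge\lambda'D_u$. Hence $\sum_{u\le t}D_u\le CD_t\le C|O|$, which bounds $|S_t-\tilde S_t|$. ∎

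The next lemma is the covering step of [19], in our notation.

**Lemma 9 (Tracking).** *Let $w$ be a word of length $n$ that begins with $w^0$ or $w^1$, and let $\eta>0$. There is a tolerance $\delta(w,\eta)\in(0,\delta_0]$ with the following property.*

*Let $I$ be a compact interval of initial prices on which the history up to time $t$ is continuous and $p_t(I)\supseteq K$. Choose a compact interval $I'\subseteq I$ with $p_t(I')=J_w$. As long as the estimates remain within $\delta(w,\eta)$ of $\theta^*$, the paths from $I'$ satisfy*
$$A_{\theta_{t+i}}(p_{t+i})\in O_{w_i}\quad(0\le i<n),\qquad |p_{t+i}-f^i(p_t)|\le\eta\quad(0\le i\le n).$$
*If they remain within the tolerance on $I'$ for all $n$ steps, then $p_{t+n}(I')\supseteq K$.*

*Proof.* Each $f^i(J_w)$ with $i<n$ is a compact subset of the open interval $O_{w_i}$. Also $T_\theta\to f$ uniformly on compact sets as $\theta\to\theta^*$. Induction on $i$ gives the two displayed claims. We may assume that $\eta<\operatorname{dist}(K,\partial K')$. Since $f^n(J_w)=K'$, the intermediate value theorem gives the covering. ∎

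We say that passing from $I$ to $I'$ *plays* $w$ with precision $\eta$.

**Theorem 3.** *Let $(\theta^*,\nu)$ be a chaotic CEE carried by an expanding turbulent pair. There are $r_0>0$ and $m_0$ such that every $r_0$-accurate record in $\overline O$ of length $m\ge m_0$ has an uncountable scrambled set of initial prices from which learning converges to $(\theta^*,\nu)$.*

*Proof.* **Steering blocks.** Suppose that the paths from the current interval $I$ are regular and have used the same branches. Choose $x_0\in I$ and a unit vector $\ell$ with $S_t(x_0)=|S_t(x_0)|\,\ell$. Play the word that Lemma 7 assigns to $\ell$. With a fixed small precision, the increment $\Delta S$ over this block satisfies $\ell\cdot\Delta S\le-1$ and $|\Delta S|\le C$.

By Lemma 8, $S_t$ is within $C$ of $S_t(x_0)$ throughout $I$. Every remaining path therefore satisfies
$$|S_t+\Delta S|^2\le|S_t|^2-2|S_t|+C .$$
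Consequently there is a constant $R$ such that
$$|S_{t+n_0}|\le\max\{|S_t|-\tfrac12,\ R\}.\tag{7}$$

**Typical blocks.** Fix a $\mathbf P$-generic sequence $\omega$. For $i\in\{0,1\}$, let $W_k^i$ consist of the first $kn_0$ symbols of the concatenation $w^i\omega$. Suppose that $W_k^i$ is played with precision $1/k$. As $k\to\infty$, the empirical distribution of the prices in the block tends to $\nu$, uniformly over paths. Since $\int G\,d\nu=0$, the block changes $S$ by at most $k\eta_k$, for some sequence $\eta_k\to0$.

A *round of size $k$ and type $i$* consists of $W_k^i$ followed by $\lceil2k\eta_k\rceil$ steering blocks. By (7), a round that starts with $|S|\le R$ also ends with $|S|\le R$. In between, $|S|\le R+Ck$. Choose $\delta_k\downarrow0$ below $r_1$ and below the tolerances of all the words that such a round can use.

**The schedule.** Start with $I=K$, on which $|S_m|\le C(r_0m+1)$. Play $\lceil2C(r_0m+1)\rceil$ steering blocks. By (7), they bring $|S|$ down to at most $R$. Throughout this phase, $(|S_t|+1)/t\le C(r_0+1/m)$. For small $r_0$ and large $m$, induction on time using (6) shows that the paths stay regular and within the steering tolerances.

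Now fix $\sigma\in\{0,1\}^{\mathbb N}$ and play rounds of types $\sigma_1,\sigma_2,\dots$. If round $j$ starts at time $t_j$, let its size $k_j$ be the largest $k$ with
$$C'(R+k)/t_j\le\delta_k .$$
Here $C'$ is a constant large enough that, by (6) and the same induction, the paths stay regular and within tolerance during the round. The value $k=1$ is allowed once $m$ is large.

We have $k_j\to\infty$ and $k_j/t_j\to0$. The numbers $t_j$ and $k_j$ do not depend on $\sigma$. The nested compact intervals have a common point $x^\sigma$.

**Convergence.** On the path from $x^\sigma$ we have $S_t/t\to0$, so $\theta_t\to\theta^*$ by (6). Steering occupies a vanishing fraction of time, and the rounds have length $o(t)$. Hence the empirical distribution tends to $\nu$.

**Scrambling.** At time $t_j$, the path from $x^\sigma$ lies in $J_w$ with $w=W_{k_j}^{\sigma_j}$. If $\sigma_j=\sigma'_j$, the paths from $x^\sigma$ and $x^{\sigma'}$ are within $\lambda^{-k_jn_0}|O|$ of each other at that time. If $\sigma_j\neq\sigma'_j$, they are at least $\operatorname{dist}(O_{w^0},O_{w^1})>0$ apart.

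As in [19], choose one binary sequence from each class under eventual equality, and interleave it with zeros. This gives uncountably many sequences, any two of which agree infinitely often and differ infinitely often. The corresponding points $x^\sigma$ form the required set. ∎

**Corollary 1.** *The conclusion of Theorem 3 holds for the equilibrium of every tent market. It also holds for every equilibrium given by Theorem 1, and in particular for an open set of beliefs in the market $F(y)=c(1-y^2)$ when $c$ is large.*

## 6. A note on the markets and the size of the basins

The market of Theorem 2 is a cobweb model. Its demand $D(p)=\int_p^1\mu$ is $C^1$ and strictly decreasing on $[-1,1]$. Its supply $D\circ F$ is Lipschitz, because $\mu/\mu_\pm\le1/(1-|\kappa|)$. The supply curve does, however, bend backward many times, and it is tuned to the equilibrium.

Corollary 1 needs only one bend and no tuning, but we do not claim that its scrambled sets have positive measure. We leave open whether an exact chaotic CEE can attract a set of positive measure when $F$ itself is smooth, or in a tent market. None of our results excludes convergence to steady states or cycles from other initial data.

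## 7. Conclusion

Self-fulfilling mistakes can be the limit of ordinary statistical learning in a noiseless market, with consistency at every lag and from a set of initial prices of positive measure. Exact chaotic equilibria also exist in abundance in smooth markets. Both convergence proofs rest on the fact that a running average changes slowly enough for the covering relations of a fixed chaotic map to persist.

## References

1. C. Azariadis. Self-fulfilling prophecies. *J. Econom. Theory* 25, 1981.
2. W. Bahsoun and S. Galatolo. Linear response due to singularities. *Nonlinearity* 37, 2024.
3. T. Bousch. La condition de Walters. *Ann. Sci. École Norm. Sup.* 34, 2001.
4. W. Branch and B. McGough. Consistent expectations and misspecification in stochastic non-linear economies. *J. Econom. Dynam. Control* 29, 2005.
5. J.-R. Chazottes, P. Collet, C. Külske and F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* 137, 2007.
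6. J. De Simoi and C. Liverani. The martingale approach after Varadhan and Dolgopyat. *Proc. Sympos. Pure Math.* 89, 2015.
7. D. Dolgopyat. Averaging and invariant measures. *Moscow Math. J.* 5, 2005.
8. G. Evans and S. Honkapohja. *Learning and Expectations in Macroeconomics*. Princeton University Press, 2001.
9. J.-M. Grandmont. Expectations formation and stability of large socioeconomic systems. *Econometrica* 66, 1998.
10. C. Hommes and J. B. Rosser. Consistent expectations equilibria and complex dynamics in renewable resource markets. *Macroecon. Dynam.* 5, 2001.
11. C. Hommes and G. Sorger. Consistent expectations equilibria. *Macroecon. Dynam.* 2, 1998.
12. C. Hommes and M. Zhu. Behavioral learning equilibria. *J. Econom. Theory* 150, 2014.
13. A. Lasota and J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186, 1973.
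14. T.-Y. Li and J. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.
15. A. Marcet and T. Sargent. Convergence of least squares learning mechanisms in self-referential linear stochastic models. *J. Econom. Theory* 48, 1989.
16. H. Sakai and H. Tokumaru. Autocorrelations of a certain chaos. *IEEE Trans. Acoust. Speech Signal Process.* 28, 1980.
17. M. Schönhofer. Chaotic learning equilibria. *J. Econom. Theory* 89, 1999.
18. G. Sorger. Imperfect foresight and chaos: an example of a self-fulfilling mistake. *J. Econom. Behav. Organ.* 33, 1998.
19. E. V. Vlatakis-Gkaragkounis, K. Metaxas, L. Flokas and G. Piliouras. Chaos persists in large-scale multi-agent learning despite adaptive learning rates. arXiv:2306.01032.
20. M. Woodford. Learning to believe in sunspots. *Econometrica* 58, 1990.

## Appendix A. Omitted proofs of Section 3

### A.1. Proof of Theorem 1

Choose $c>0$ with $|\beta|+(1-\beta)|\alpha|\le1-2c$ on $\mathcal C$. All constants below depend only on $\mathcal C$.

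**Coding.** Let $O=(-L,L)$ and
$$O_\pm=\{x:\ \alpha+\beta(x-\alpha)\in Y_\pm,\ \ |f(x)|<L\}.$$
For large $L$, this is an expanding turbulent pair with $\lambda=2$ and disjoint closures, so $\pi$ is injective. The forecasts at its two fixed points lie in $Y_\pm$. Since $|\alpha|$ is bounded away from $1$, neither fixed point equals $\alpha$.

For $s\in\{\pm1\}^{\mathbb Z}$, let $x_t=\pi(s_t,s_{t+1},\dots)$, and write the forecast as
$$X_t=\alpha+\beta(x_t-\alpha)=s_t+\zeta_t .$$
For a continuous function $\varphi$ of $s$, let $\operatorname{osc}_i\varphi$ be its largest change when only $s_i$ is flipped, and put $[\varphi]=\sum_i\operatorname{osc}_i\varphi$. Steepness and expansion give $|\zeta_t|\le1/L$ and $[\zeta_t]\le6/L$. Define
$$\epsilon_t=s_t-\alpha-\beta(s_{t-1}-\alpha),\qquad e_t=X_t-\alpha-\beta(X_{t-1}-\alpha).$$
Then $|\epsilon_t|\le2$ and $[\epsilon_t]\le4$. Both $|e_t-\epsilon_t|$ and $[e_t-\epsilon_t]$ are at most $12/L$. We seek a stationary law under which the $e_t$ are centered and uncorrelated.

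**A family of chains.** Fix $n$ and put $\varrho=\min\{c/2,1/12\}$. For $u=(u_0,\dots,u_n)$ with $\|u\|_1\le\varrho$, consider the stationary binary chain with
$$\mathbb E[s_t\mid s_{t-1},s_{t-2},\dots]=\alpha+\beta(s_{t-1}-\alpha)+u_0+\sum_{j=1}^nu_j\epsilon_{t-j}.\tag{8}$$
The right side lies in $[-1+c,1-c]$. So this is a Markov chain of finite order with transition probabilities at least $c/2$, and its law depends continuously on $u$. The right side is also affine in the past symbols. Its coefficients $B_j$ satisfy $\sum_{j\ge1}|B_j|\le|\beta|+2\varrho\le1-c$.

**A covariance bound uniform in $n$.** We use martingale differences and coupling, as in [5]. Take two pasts up to time $k$ that differ only at $k$, and couple their futures optimally at each step. The probability $\delta_i$ of a disagreement at time $k+i$ satisfies
$$\delta_0=1,\qquad \delta_i\le\sum_{j=1}^i|B_j|\,\delta_{i-j}.$$
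Hence $\sum_i\delta_i\le1/c$.

The difference $\Delta_k\varphi=\mathbb E[\varphi\mid s_{\le k}]-\mathbb E[\varphi\mid s_{<k}]$ is bounded by $\sum_{i\ge0}\delta_i\operatorname{osc}_{k+i}\varphi$. Therefore $\sum_k\|\Delta_k\varphi\|_\infty\le[\varphi]/c$. Expanding covariances in these orthogonal differences gives
$$\sum_{j\in\mathbb Z}\big|\operatorname{Cov}(\varphi,\ \psi\circ\mathrm{shift}^j)\big|\le c^{-2}[\varphi][\psi].\tag{9}$$

**Solving the first $n+1$ equations.** Let $g_j=\operatorname{Cov}(\epsilon_j,\epsilon_0)$. The conditional variance of $s_0$ is at least $c$, so $g_0\ge c$. By (8),
$$\mathbb E\epsilon_0=u_0+\Big(\sum_{i=1}^nu_i\Big)\mathbb E\epsilon_0,\qquad g_j=\sum_{i=1}^nu_i\,g_{j-i}\quad(j\ge1).$$
The first identity gives $|\mathbb E\epsilon_0-u_0|\le2\varrho^2$. The second shows that the finite sum $\Gamma=\sum_{j\ge1}|g_j|$ satisfies $\Gamma\le\varrho(g_0+2\Gamma)$. Thus $\Gamma\le2\varrho g_0$, and
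$$\sum_{j=1}^n|g_j-u_jg_0|\le2\varrho\Gamma\le4\varrho^2g_0 .$$

Define the continuous map
$$\Psi(u)=\Big(\mathbb Ee_0,\ \frac{\operatorname{Cov}(e_1,e_0)}{g_0},\ \dots,\ \frac{\operatorname{Cov}(e_n,e_0)}{g_0}\Big).$$
By (9), replacing $e$ with $\epsilon$ changes $\Psi$ by at most $C/L$ in $\ell^1$, uniformly in $n$. For large $L$, we therefore have
$$\|u-\Psi(u)\|_1\le6\varrho^2+C/L\le\varrho .$$
Brouwer's theorem gives a fixed point of $u\mapsto u-\Psi(u)$, which is a zero of $\Psi$.

**Passing to the limit.** Let $\mathbf P$ be a weak limit point of the resulting laws as $n\to\infty$. Under $\mathbf P$, we have $\mathbb Ee_0=0$ and $\mathbb Ee_0e_j=0$ for all $j\ge1$. Since
$$X_t-\alpha=\sum_{i\ge0}\beta^ie_{t-i},$$
the process $X_t$ has mean $\alpha$ and autocorrelations $\beta^j$. The same holds for $x_t=\alpha+(X_t-\alpha)/\beta$.

Every word of length $k$ has probability between $(c/2)^k$ and $(1-c/2)^k$. So $\mathbf P$ has full support and positive entropy. Inequality (9) passes to the limit by Fatou's lemma, so $\mathbf P$ is mixing. The law $\nu$ of $x_0$ is the required equilibrium. ∎

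### A.2. Proof of Lemma 2

Let $A_s=A+s(\hat A-A)$ for $s\in[0,1]$, and let $\varphi$ be a $C^1$ function with $|\varphi|\le1$. Integration by parts gives
$$\Big|\frac d{ds}\int\varphi(A_s)\,\rho\Big|=\Big|\int(\varphi\circ A_s)'\,\frac{(\hat A-A)\rho}{A_s'}\Big|\le\operatorname{var}\frac{(\hat A-A)\rho}{A_s'}\le C\|\hat A-A\|_{C^1}\operatorname{var}\rho .$$
Integrate over $s$ and take the supremum over $\varphi$. ∎

### A.3. Proof of Lemma 3

For a compactly supported $\rho$ of bounded variation, a change of variables gives
$$f_*\rho=\sum_\pm\mu_\pm\cdot(R_\pm\circ Q_\pm),\qquad R_\pm(u)=\frac1N\sum_{\pm x>0,\ \Lambda(Nx)=u}\rho(x).$$
On $(0,1)$, the function $R_\pm$ has mean $\int_{\pm x>0}\rho$ and variation at most $N^{-1}\operatorname{var}\rho$. Hence the operator
$$P\rho=\mu_+\int_{x>0}\rho+\mu_-\int_{x<0}\rho$$
satisfies
$$\operatorname{var}(f_*\rho-P\rho)\le\frac CN\operatorname{var}\rho.\tag{10}$$

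**Exact identities.** Let $h=2/N$, and let $B(x)=(1-|x|/h)_+$ be the hat function. For $0\le y\le h$,
$$B(y)+B(y-h)=1,\qquad yB(y)+(y-h)B(y-h)=0 .$$
So the Riemann sum over any translate of $h\mathbb Z$ integrates both $B$ and $xB$ exactly.

Since $N$ is admissible and $\mu(0)=0$, each function $\mu\mathbf 1_{\pm x>0}$ is a linear combination of translates of $B$. The set $\{x:\Lambda(Nx)=u\}$ consists of two translates of $h\mathbb Z$. Hence $R_\pm$ is constant when $\rho=\mu$ or $\rho=x\mu$. It follows that
$$f_*\mu=P\mu=\mu,\qquad f_*(x\mu)=P(x\mu)=\beta\,z\mu.\tag{11}$$

**Contraction.** For $\rho$ supported in $[-1,1]$, put $\|\rho\|=\|\rho\|_1+\varsigma\operatorname{var}\rho$, with $\varsigma>0$ to be chosen. If $\int\rho=0$, then
$$P(A_\theta)_*\rho=(\mu_+-\mu_-)\int_{x>0}(A_\theta)_*\rho .$$
The integral is at most $\frac12\|\rho\|_1$ in absolute value, and $\|\mu_+-\mu_-\|_1=2|\beta|$. Together with (10), this gives
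$$\|\mathcal L_\theta\rho\|\le(|\beta|+C\varsigma)\|\rho\|_1+\frac CN\operatorname{var}\rho\le\lambda_0\|\rho\| ,$$
provided we first take $\varsigma$ small and then $N$ large. The contraction principle gives a fixed probability density $h_\theta$, with
$$\|h_\theta-\mu\|\le\frac{\|\mathcal L_\theta\mu-\mu\|}{1-\lambda_0}\le C.\tag{12}$$
Applying the contraction to $\rho-h_\theta\int\rho$ proves Part 1.

**Consistency.** By (11), $h_{\theta^*}=\mu$, and Part 1 shows that $\mu$ is mixing. It has mean zero, and
$$\int xf^j(x)\,\mu=\int z\,f_*^j(x\mu)=\beta^jv .$$
For large $N$, the inverse branches of $f$ have slope at most $\frac12$. Each itinerary of length $k$ through the cells thus has measure at most $C2^{-k}$, so the entropy is positive. This proves Part 2.

**Response.** Let $\rho=\varphi\mu$ and $\tilde\rho=(A_\theta)_*\rho-\rho$. The function $\rho$ is Lipschitz, and $\rho'$ has bounded variation. Lemma 2, applied to $\rho'$, gives $\operatorname{var}\tilde\rho\le C\varepsilon$.

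Up to sign, $\int_{\pm x>0}\tilde\rho$ is the integral of $\rho$ between $0$ and $A_\theta^{-1}(0)$. This integral is $O(\varepsilon^2)$, because $\rho(0)=0$. By (10),
$$\|\mathcal L_\theta(\varphi\mu)-f_*(\varphi\mu)\|=\|f_*\tilde\rho\|\le C(\varepsilon+1/N)\,\varepsilon .$$
Taking $\varphi=1$ and using (12) gives the same bound for $\|h_\theta-\mu\|$. Finally, with suprema taken over $[-1,1]$,
$$|\bar g(\theta)-\bar g(\theta^*)|\le\|\psi\|_\infty\Big(\|\varphi\|_\infty\|h_\theta-\mu\|_1+\|\mathcal L_\theta(\varphi\mu)-f_*(\varphi\mu)\|_1\Big).$$
This proves Part 3. ∎
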